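# Scheduling LLM Inference on Arbitrary Workloads: Fluid Tracking without Evictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server for a large language model must choose its batches before it knows how much Key-Value (KV) cache each prompt will need. Ao, Luo, Simchi-Levi and Wang showed that their Nested WAIT policy approaches a fluid benchmark if arrivals are Poisson, output lengths are i.i.d. with a known law, and memory includes a buffer that grows with the horizon. We remove all three conditions. Suppose each prompt occupies at most $L$ tokens and runs for at most $D$ iterations. We give a randomized policy that uses memory $M+O(\sqrt{ML\ln M}+L\ln^2M)$ and never evicts. On every input sequence, it completes each prompt at most $O(D\ln\ln M)$ iteration times later, in expectation, than a first-come-first-served fluid server with memory $M$. We also show that randomization is necessary. To keep up with the same server, deterministic policies need memory at least $(4/3-o(1))M$. If they may not evict, memory $(1+o(1))M\ln D$ is necessary and sufficient.

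## 1 Introduction

A large language model (LLM) answers a prompt in two phases. *Prefill* reads the input and stores its attention states in the KV cache. *Decode* produces one token per iteration and enlarges the cache each time. Running many prompts together spreads the fixed cost of an iteration, but their caches must fit in GPU memory, and the length of an answer is unknown until it ends. A server that admits too much must evict prompts and recompute them (Kwon et al., 2023).

Ao et al. (2025) model this problem and identify the memory $M^*$ that a fluid equilibrium needs to carry a given load. Their main theorem (Theorem 7) treats unknown output lengths. Over an effective horizon $\zeta T$, Nested WAIT has throughput gap $O(1/(\zeta T))$, bounded mean delay, and eviction probability at most $\delta$. It needs a base memory of at least $M^*$ and a buffer of order $\ln(\zeta T/\delta)$.

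That theorem depends on the statistical model. Its thresholds are computed from the arrival rates, and its proof uses the independence of successive output lengths. The authors leave unknown distributions, sharp demand spikes, and long lulls as open questions.

*A statistical model is not needed.* A scheduler that serves a small random sample of the waiting prompts learns the memory profile of the rest, however their lengths were generated. We turn this observation into a guarantee for every prompt of every input.

### 1.1 Summary of Contributions

- *Fluid tracking on every input.* Our policy, Nested PILOT, needs only upper bounds on lengths. It never evicts, and its expected lag behind the fluid server does not depend on the load, the backlog, or the horizon (Theorem 4).
- *Stronger stochastic guarantees.* For Poisson traffic this gives the throughput and delay orders of Nested WAIT with fixed memory, unknown and time-varying rates, and eviction probability zero (Corollary 5).
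- *The price of determinism.* No deterministic policy has such a guarantee, even for periodic arrivals. Without evictions we determine the required memory, including its leading constant (Theorem 2 and Proposition 3).

The table summarizes the results when $D\to\infty$ and $L\ln^2M=o(M)$.

| Policy class | Memory needed to keep up with fluid memory $M$ |
|---|---|
| Deterministic, no evictions | $(1+o(1))\,M\ln D$ |
| Deterministic, evictions allowed | at least $(4/3-o(1))\,M$ |
| Randomized, no evictions | $(1+o(1))\,M$ |

### 1.2 Other Related Work

**Online Scheduling and Queueing.** Comparing a scheduler with a fluid server on every input follows Parekh and Gallager (1993). Stability without stochastic assumptions goes back to Cruz (1991) and Borodin et al. (2001). Jajoo et al. (2021) run sampled tasks first to estimate job sizes, and Rozhoň (2026) estimates a length distribution by testing random jobs. We estimate an entire memory profile in this way. Our doubly exponential sample sizes are borrowed from batched bandits (Perchet et al., 2016).

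**LLM Inference.** For i.i.d. lengths, Dong and Cao (2026) tune an admission rate to the distribution and bound the expected number of overflows linearly in the horizon. Nie et al. (2026) prove stability with a margin of one prompt, assuming i.i.d. lengths and free swapping to the CPU. Ao et al. (2026) analyze the eviction cycles of greedy admission. Li et al. (2026) use a single-server fluid reduction with known output lengths. Katageria et al. (2026) adapt WAIT to bursty traffic and evaluate it empirically.

For worst-case inputs, Jaillet et al. (2025) rule out a constant deterministic competitive ratio for mean latency. Feng et al. (2026a,b) obtain constant ratios for total completion time and makespan with unknown lengths, using restarts and no pausing. We use their memory-time area and their idea of staggered starts. To our knowledge, no earlier policy attains the fluid service rate on arbitrary inputs with unknown lengths, $1+o(1)$ times the memory, and no free swapping.

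### 1.3 Notations

For indices, $[u,v]$ and $(u,v]$ denote integer intervals. For a sequence $x$ we write $x(I)=\sum_{i\in I}x_i$, abbreviated to $x[u,v]$ or $x(u,v]$. We put $x_+=\max\{x,0\}$. The letter $K$ denotes a sufficiently large absolute constant.

## 2 Model

We keep the service model of Ao et al. (2025) and allow arbitrary inputs.

### 2.1 Prompts and Inference Process

Prompts $i=1,2,\ldots$ arrive at times $0\le a_1\le a_2\le\cdots$, finitely many in any bounded interval. Prompt $i$ has input length $l_i\ge1$ and output length $l_i'\ge1$, and executes stages $s=0,\ldots,l_i'$ in order. We assume $l_i+l_i'\le L$ and $l_i'+1\le D$ for known integers $2\le D\le L$. The *profile* and *work* of prompt $i$ are
$$h_i(s)=(l_i+s)\mathbf 1\{0\le s\le l_i'\},\qquad S_i=\sum_s h_i(s)\in[3,LD].$$

### 2.2 Batching and Memory Constraint

An iteration executes the next stage of each prompt in a batch. Its *size* $x$ is the sum of the corresponding values $h_i(s)$. It lasts $\Delta_x=d_0+d_1x$, where $d_0>0$ and $d_1\ge0$.

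A started prompt outside the batch is *paused*. If its last executed stage was $s$, it holds $l_i+s$ tokens, as in the boundary queues of Nested WAIT. The batch size plus all paused holdings may not exceed the capacity $C$. An *evicted* prompt frees its memory and restarts from stage $0$ with the same lengths.

### 2.3 Objective and Policy Space

A policy learns $l_i$ on arrival and $l_i'$ on completion. It may randomize, and the input does not depend on its random choices. Our main metric is the *clearing time* $\tau_i$, the first time at which prompts $1,\ldots,i$ are all complete. The latency and time to first token (TTFT) of prompt $i$ are at most $\tau_i-a_i$.

For random inputs we also use the metrics of Ao et al. Throughput counts the output tokens of completed prompts per unit time. Mean delay is the expected total delay, censored at the horizon, divided by the expected number of arrivals. Their scaling by $\zeta$ is equivalent to running the unscaled system until time $\zeta T$.

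## 3 Fluid Model and Equilibrium

An iteration of size $M$ performs work at rate $\mu_M=M/\Delta_M$. A first-come-first-served (FCFS) fluid server of this rate finishes prompt $i$ at time
$$F_i^M=\max_{u\le i}\{a_u+S[u,i]/\mu_M\}.$$

**Proposition 1.** *Every schedule with capacity $M$, even one that knows the whole input, has $\tau_i\ge F_i^M$ for all $i$.*

Suppose work arrives at rate $A$ with $d_1A<1$. The equilibrium memory of Ao et al. is $M^*=d_0A/(1-d_1A)$, and
$$1-A/\mu_M=(1-d_1A)(1-M^*/M).\tag{1}$$
The fluid server is therefore underloaded exactly when $M>M^*$. The times $F_i^M$ extend this benchmark to inputs that have no equilibrium.

## 4 Scheduling without Randomization: The Budgeted FCFS Algorithm

### 4.1 Motivation: Why Deterministic Scheduling Fails

**Example 1.** A prompt with $l=l'=1$ has work $3$. To match the fluid server on such prompts, a policy must admit about $M/3$ per iteration. If the next $M/3$ prompts instead have $D$ stages, finishing them together takes $MD/3$ tokens. Most must then be evicted, or paused while holding memory.

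A deterministic policy can be surprised in this way repeatedly and at every length scale.

**Theorem 2.** *Let $16\le D\le L\le M$. Consider a deterministic policy with capacity $C$, and suppose that either*

*(a) it never evicts and $C\le(\ln D-\ln\ln D-K)M$, or*

*(b) $C\le(4/3-K/\sqrt D)M$.*

*Then there is an input with $\sup_i(F_i^M-a_i)<\infty$ and $\tau_i-a_i=\Omega(i)$. Its prompts have input length $1$ and arrive in groups of equal size at a fixed period.*

The group size and period do not depend on the policy, so knowing the arrival rate does not help. Part (b) applies in particular to Nested WAIT.

### 4.2 The Budgeted FCFS Algorithm

*Budgeted FCFS with budget $B$* scans the available uncompleted prompts in index order. It adds each to the batch as long as the size so far is below $B$, and pauses the remaining residents. It resembles the token budget of Agrawal et al. (2024), with the budget placed on cache size.

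**Proposition 3.** *For $M\ge L$, Budgeted FCFS with budget $M$ never evicts, uses memory at most $(M+L)(1+\ln D)$, and satisfies $\tau_i\le F_i^M+3LD\Delta_{M+L}$ on every input.*

This matches Theorem 2(a) to first order. Our randomized policy pays the factor $\ln D$ only on a small sample of the traffic.

## 5 Scheduling with Randomization: The Nested PILOT Algorithm

### 5.1 Algorithm Overview

Nested PILOT assigns prompts at random to tiers $0,\ldots,k$ of increasing size. Tier $0$ runs under Budgeted FCFS. Each later tier cuts the index sequence into *cohorts*, using the completed prompts of the preceding tier to estimate their work and profiles. It then draws start times that keep its expected memory level.

**Parameters.** Fix integers $M\ge L$ and $k\ge1$, and probabilities $p_0\le\cdots\le p_k$ with sum $1$. Put
$$H=2D,\qquad Q=(M+1)H,\qquad \varepsilon_j=8\sqrt{\frac{L\ln Q}{p_jM}},\qquad \kappa=6k+5,$$
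and require $\varepsilon_0\le1/10$. Tier $0$ has budget, window, and memory allowance
$$B=4p_0(M+1),\qquad W=(2\kappa+6)p_0Q,\qquad C_0=(B+L)(1+\ln D).$$
Tier $j\ge1$ has quota and allowance
$$Q_j=(1+2\varepsilon_{j-1})Q,\qquad C_j=(1+10\varepsilon_{j-1})p_j(M+1).$$
The total memory is $M_{\rm req}=L+\sum_{j=0}^kC_j$.

Each prompt receives an independent *mark*: a tier, equal to $j$ with probability $p_j$, and an independent uniform $U_i\in(0,1)$. For a set $J$ of stages let $h(I,J)=\sum_{i\in I}\sum_{s\in J}h_i(s)$. We write $h^j(I,J)$ and $S^j(I)$ for the sums restricted to tier $j$.

**Algorithm 1 (Nested PILOT).** When a prompt $i_0$ arrives to an empty system, begin a new *plan*. It has steps $t=0,1,\ldots$, and round $b$ consists of steps $bH,\ldots,(b+1)H-1$. The pointers $f_j$ below equal $i_0-1$ if no index qualifies.

At the start of round $b$:

1. Release all prompts that have arrived. For $j\ge1$, let $f_j(b)$ be the last index placed in a tier-$j$ cohort in rounds up to $b-4$.
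2. Call a released index $v$ *eligible* for this round if the work already done on tier-$0$ prompts in $(f_k(b),v]$ is at most $W$. Let $f_0(b)$ be the largest eligible $v$ such that all tier-$0$ prompts up to $v$ are complete.
3. For each $j\ge1$, let the cohort $I_{j,b}$ be the longest index interval that directly follows the earlier tier-$j$ cohorts, ends by $f_{j-1}(b)$, and satisfies $S^{j-1}(I_{j,b})\le p_{j-1}Q_j$. It may be empty.
4. Give each tier-$j$ prompt $i\in I_{j,b-1}$ the start step $\sigma_i$ defined below. Its stage $s$ is planned for step $\sigma_i+s$.

At each step:

5. If the uncompleted tier-$j$ prompts planned for this step have total size above $C_j$, where $j\ge1$, *drain* them. That is, run them to completion one at a time with everything else paused. Draining does not change the plan.
6. Run one *regular* iteration. It contains the remaining planned prompts and the batch chosen by Budgeted FCFS, with budget $B$, from the eligible tier-$0$ prompts. An empty iteration is skipped in zero time.

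**Start steps.** Fix $j\ge1$ and write $I_b=I_{j,b}$, with $I_b=\emptyset$ for $b<0$. Let $g_b$ be the probability law on $\{0,\ldots,D-1\}$ that gives each $s$ mass $h^{j-1}(I_b,\{s\})/(p_{j-1}Q_j)$ and adds any remaining mass at $0$. Let $m_b$ be its mean. For independent auxiliary variables $X_b\sim g_b$, put $Z_b=X_b-m_b$ and
$$\alpha_b=(b+2)H+Z_{b-1}-m_b,\qquad \beta_b=(b+3)H+Z_{b+1}-m_b,$$
$$\phi_b(x)=\frac1H\,\mathbb P(\alpha_b\le x<\beta_b).\tag{2}$$
The difference $\beta_b-\alpha_b$ is positive with mean $H$, so $\phi_b$ is a probability density. For a tier-$j$ prompt $i\in I_b$, let $\sigma_i$ be the floor of the $U_i$-quantile of $\phi_b$.

Since $|Z_b|\le D-1$ and $0\le m_b\le D-1$, all stages of these prompts are planned in rounds $b+1,b+2,b+3$. Line 3 therefore uses only lengths that have been revealed. The pointers are nondecreasing in $b$ and satisfy $f_k\le\cdots\le f_0$. In particular, all prompts up to $f_k(b)$ are complete before round $b$.

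### 5.2 Main Theorem

Write $\Delta=d_0+d_1M_{\rm req}$, which bounds the length of an iteration.

**Theorem 4.** *For all integers $2\le D\le L\le M$, the parameters of Nested PILOT can be chosen from $(M,L,D)$ alone so that*
$$M_{\rm req}\le M+K\big(\sqrt{ML\ln M}+L\ln^2M\big)$$
*and the following holds whenever $C\ge M_{\rm req}$. On every input, the policy respects the memory constraint and never evicts. For every $i$,*
$$\mathbb E\big[(\tau_i-F_i^M)_+\big]\le\Gamma:=KD\Delta\ln\ln(16M/L).$$
*If $M\ge KL\ln^2M$, a choice with two tiers gives $\Gamma=150D\Delta$ with $M_{\rm req}\le M+KM^{2/3}L^{1/3}\ln M$.*

Given $C$, the scheduler takes the largest $M$ that fits, so it needs no traffic information. By Proposition 1, it then matches every clearing time of every offline schedule with capacity $M$, up to an additive $\Gamma$ in expectation.

Some lag is unavoidable. A lone prompt with input length $1$ and $D$ stages has $\tau_1-F_1^M\ge d_0(D-1)/2$ under every policy. When $d_1M=O(d_0)$, the two-tier lag thus has optimal order.

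**Corollary 5.** *Let the prompt types arrive as independent Poisson processes with arbitrary time-dependent rates. Suppose the work arrival rate never exceeds $A$, where $d_1A<1$ and $M^*=d_0A/(1-d_1A)<M$. Put*
$$w=\frac{LD\Delta_M}{(1-d_1A)(M-M^*)}.$$
*For every horizon $\zeta T$, the policy of Theorem 4 never evicts and satisfies*
$$\mathbb E[\mathbf{Latency}],\ \mathbb E[\mathbf{TTFT}]\le2w+\Gamma,$$
$$\mathbf{Throughput}^*-\mathbb E[\mathbf{Throughput}]\le\frac{M_{\rm req}\big(1+(w+\Gamma)/\Delta\big)}{\zeta T},$$
*where $\mathbf{Throughput}^*$ is the mean offered rate of output tokens over the horizon.*

For any fixed instance with at least two output lengths, the memory required by Theorem 7 of Ao et al. diverges with $\zeta T$, while ours is constant. Corollary 5 also drops the first-segment waiting condition of their time-varying result (Theorem 8). Our constants are large, so their requirement can be smaller on moderate horizons.

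The proof has three parts. First, the densities (2) make the expected loads of neighboring cohorts telescope, even when their profiles differ. Second, sampling failures are rare and local in the index sequence, so their cost can be charged to one extra token per iteration. Third, the window $W$ stops the small tiers from running far ahead, where their work would lengthen the iterations of older prompts.

## 6 Conclusion and Future Directions

Fluid performance with unknown output lengths requires neither known rates nor independent lengths. Randomization replaces both at a lower-order cost in memory, and deterministic policies cannot do the same.

We have not shown that the second-order memory term or the factor $\ln\ln(16M/L)$ is optimal. The best deterministic constant with evictions also remains open. Our results are theoretical, and the constants would need substantial reduction before the policy is useful at current cache sizes.

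## Appendix A. Proofs of Propositions

### A.1 Proof of Proposition 1

An iteration of size $x\le M$ lasts at least $x/\mu_M$. The iterations containing prompts of $[u,i]$ lie in the time interval $[a_u,\tau_i]$ and have total size at least $S[u,i]$. ∎

### A.2 Proof of Proposition 3

**Lemma 6.** *Suppose there are no evictions, and every batch is an initial segment of the uncompleted prompts and has size at most $B'$. Then memory never exceeds $B'(1+\ln D)$.*

*Proof.* Fix a time and consider the resident prompts. Each was in every batch that contained a younger resident. The prefill batch of the youngest therefore contained all of them, so their input lengths sum to at most $B'$.

Let $n_s$ count the residents that have begun stage $s\ge1$. When the youngest of these executed stage $s$, all $n_s$ were in the batch, each with size at least $s+1$. Hence $n_s\le B'/(s+1)$. The total memory is at most $B'+\sum_{s=1}^{D-1}n_s\le B'(1+\ln D)$. ∎

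The memory bound follows with $B'=M+L$. For the delay, fix $i$. Call an iteration *covering* if it contains every uncompleted prompt up to $i$ that has arrived by its start. Any other iteration has size at least $M$ and contains only prompts up to $i$, so it serves them at rate at least $\mu_M$.

Let $t_0\le a_i$ be the last start of a covering iteration or a busy period, and let $u$ be the first index with $a_u\ge t_0$. At $t_0$, the prompts before $u$ have remaining work at most $(M+L)LD$. Between $t_0$ and $\tau_i$ the server is busy and runs at most $D+1$ covering iterations. Thus
$$\tau_i\le a_u+\frac{S[u,i]+(M+L)LD}{\mu_M}+(D+1)\Delta_{M+L}\le F_i^M+3LD\Delta_{M+L}.\qquad∎$$

## Appendix B. Proof of Theorem 2

All input lengths are $1$. Here the *length* of a prompt means its number of stages $\nu\in[2,D]$, so its work is $\omega(\nu)=\nu(\nu+1)/2$. Fix an integer $n_0\in[3,D]$ and put $\bar S=\omega(n_0)$ and $K_0=CD\,\omega(D)$. Groups of $N$ prompts arrive at times $0,t_*,2t_*,\ldots$, where $t_*=(N\bar S+K_0)/\mu_M$.

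### B.1 The Input

We fix lengths while simulating the policy. A prompt is *open* until its length is fixed, and open prompts never complete. The *record* $r$ of an open prompt is the largest number of stages it has executed in one attempt. Its *provisional length* is $\max\{2,r+1\}$. The *weight* of a group is its work under the fixed or provisional lengths.

The iterations are divided into phases of at most $D-1$ iterations, specified below. At the end of each phase we do two things.

1. Close each open resident prompt with length $\max\{n_0,r+1\}$.
2. In each group of weight at least $N\bar S$, close all open prompts at their provisional lengths.

No open prompt is resident when a phase begins, so records are at most $D-1$ and all lengths are valid. A prompt that is never closed receives its final provisional length. The policy is deterministic, so on the resulting fixed input it behaves as simulated.

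A phase changes the lengths of at most $CD$ prompts. Hence no weight exceeds $N\bar S+K_0$, and $F_i^M\le a_i+t_*$. Every completed group has weight at least $N\bar S$, since either rule 2 applied to it or all its prompts were closed by rule 1.

Suppose the first $g$ groups are cleared at the end of iteration $n$, and let $\Sigma\ge gN\bar S$ be their work. If they are never cleared, there is nothing to prove. In each case below we show that
$$n\ge\gamma^*\Sigma/C\tag{3}$$
for a constant $\gamma^*>C/M$ that does not depend on $N$. Then
$$\tau_{gN}\ge gN\bar S(d_0\gamma^*/C+d_1),\qquad a_{gN}\le g(N\bar S+K_0)(d_0/M+d_1).$$
For large fixed $N$ the difference grows linearly in $g$, which proves the theorem.

### B.2 Policies without Evictions

Put $\gamma=\sum_{t=1}^{D-1}1/(t+\bar S)$. Let $Y_t$ be the total work that rule 1 would assign if the current phase ended after $t$ iterations. End the phase at the first $t\ge1$ with $Y_t\le Ct/\gamma$.

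This happens by $t=D-1$. To see this, let $z_t$ be the number of open prompts run in iteration $t$. Each raises $Y$ by at most $t+\bar S$. Each also adds one token that stays resident throughout the phase, so $\sum_tz_t\le C$. If $Y_t>Ct/\gamma$ for all $1\le t\le D-1$, summation by parts gives the contradiction
$$C\ge\sum_{t=1}^{D-1}\frac{Y_t-Y_{t-1}}{t+\bar S}>\frac C\gamma\sum_{t=1}^{D-1}\frac1{t+\bar S}=C.$$

Rule 1 therefore assigns work at most $Cn/\gamma$ in $n$ iterations. Prompts closed by rule 2 have never run, so those in the first $g$ groups have work at most $3gN\le3\Sigma/\bar S$. This proves (3) with $\gamma^*=\gamma(1-3/\bar S)$.

Take $n_0=\lceil\sqrt{\ln D}\rceil+2$. Then $\bar S=\Theta(\ln D)$ and $\ln D-\ln(1+\bar S)\le\gamma\le\ln D$. Hence $\gamma^*\ge\ln D-\ln\ln D-O(1)$.

### B.3 Policies with Evictions

Let every phase have $D-1$ iterations, and take $n_0=\lfloor\sqrt D\rfloor$. Call a prompt *direct* if rule 1 closes it, while it holds $x$ tokens, with length $\max\{n_0,x+1\}$. Its work is at most $\beta x$, where $\beta=D/2+\sqrt D$. Direct prompts closed within $n$ iterations thus have total work at most $\beta Cn/(D-1)$.

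Any other prompt of length $\nu$ either has $\nu=2$ or was evicted after executing $\nu-1$ stages. The work wasted on it is at least $\omega(\nu)-2\nu$. Since $\nu\le\sqrt{2\omega(\nu)}$, Cauchy–Schwarz bounds the sum of $2\nu$ over the $g$ groups by $\Sigma\sqrt{8/\bar S}$. Useful and wasted work together are at most $Cn$, so
$$Cn\ge2\Sigma-\frac{\beta Cn}{D-1}-\Sigma\sqrt{8/\bar S}.$$
This proves (3) with
$$\gamma^*=\frac{2-\sqrt{8/\bar S}}{1+\beta/(D-1)}=\frac43-O(D^{-1/2}).\qquad∎$$

## Appendix C. Proof of Theorem 4

We first treat arbitrary parameters with $\varepsilon_0\le1/10$, and choose them in C.5. The definitions imply
$$k+1\le1/p_0\le M/6400,\qquad LD\le\min\{p_j,\varepsilon_j\}\,Q\quad(0\le j\le k).\tag{4}$$
We use two standard inequalities.

- *Bernstein* (Boucheron et al., 2013). Let $Y$ be a sum of independent variables in $[0,c]$, with $\mathbb EY\le v$. For $0<\varepsilon\le1$, $\mathbb P(|Y-\mathbb EY|\ge\varepsilon v)\le2e^{-\varepsilon^2v/(3c)}$.
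- *Kingman* (1962). If $Y_1,Y_2,\ldots$ are i.i.d. with negative mean, then $\mathbb E\sup_{n\ge0}(Y_1+\cdots+Y_n)\le\operatorname{Var}(Y_1)/(2|\mathbb EY_1|)$.

### C.1 Memory Feasibility

The eligible indices form a prefix. Lemma 6, applied within tier $0$, therefore bounds its memory by $C_0$. For $j\ge1$, each regular iteration contains all resident tier-$j$ prompts, and line 5 keeps their total size at most $C_j$. During a drain only one prompt grows, and it needs at most $L$ tokens. So memory never exceeds $M_{\rm req}$, and no eviction occurs.

### C.2 Sampling Errors

The *planned load* of tier $j$ at step $t$ is $\sum_ih_i(t-\sigma_i)$, summed over its prompts, including drained ones.

**Lemma 7.** *Fix $j\ge1$, the tiers of all prompts, and tier-$j$ cohorts $I_0,\ldots,I_4$. Put $\varepsilon=\varepsilon_{j-1}$. Suppose that for $b=1,2,3$ and every interval $J$ of stages,*
$$h^j(I_b,J)/p_j\le h^{j-1}(I_b,J)/p_{j-1}+2\varepsilon Q.$$
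*Then at each step of round $4$, the planned load has mean at most $(1+8\varepsilon)p_j(M+1)$ over the variables $U_i$.*

*Proof.* Only $I_1,I_2,I_3$ contribute. Let $J_b(x)=\{s:\alpha_b\le x-s<\beta_b\}$, a random interval of stages. By (2), the mean at step $t$ is
$$\frac1H\int_t^{t+1}\sum_{b=1}^3\mathbb E\,h^j(I_b,J_b(x))\,dx\le\frac{p_j}H\int_t^{t+1}\Big(Q_j\sum_{b=1}^3\mathbb E\,g_b(J_b(x))+6\varepsilon Q\Big)dx.$$
Since $X_b$ is independent of $(\alpha_b,\beta_b)$,
$$\mathbb E\,g_b(J_b(x))=\mathbb P(\alpha_b+X_b\le x<\beta_b+X_b).$$
These three events are disjoint, because $\alpha_b<\beta_b$ and
$$\beta_b+X_b=(b+3)H+Z_b+Z_{b+1}=\alpha_{b+1}+X_{b+1}.$$
The mean is therefore at most $p_j(Q_j+6\varepsilon Q)/H$, as claimed. ∎

The actual cohorts depend on the marks, so we control all possible cohorts near each index. Let $N_v$ be the set of indices within distance $3Q$ of $v$. Call $v$ *good* if both conditions below hold.

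- **(G1)** For every tier $j$, every interval $I\subseteq N_v$ with $S(I)\le2Q$, and every stage interval $J$, we have $|h^j(I,J)/p_j-h(I,J)|\le\varepsilon_jQ$.
- **(G2)** Take any $j\ge1$ and any five consecutive, possibly empty intervals in $N_v$, each with $S(I)\le2Q$ and $S^{j-1}(I)\le p_{j-1}Q_j$. If they were the tier-$j$ cohorts of rounds $0,\ldots,4$, the planned load would be at most $C_j$ throughout round $4$.

Let $\xi_v=1$ if $v$ is bad, and $\xi_v=0$ otherwise. This indicator depends only on the lengths and marks in $N_v$. Put $P=(\kappa+3)H$ and
$$R_i^-=\max_{u\le i+1}\sum_{v=u}^i(P\xi_v-Q^{-2}),\qquad R_i^+=\sup_{u\ge i}\sum_{v=i+1}^u(P\xi_v-Q^{-2}).$$

**Lemma 8.** *We have $\mathbb P(\xi_v=1)\le Q^{-10}$ and $\mathbb ER_i^\pm\le1$.*

*Proof.* Apply Bernstein's inequality with summands in $[0,LD]$, mean bound $2p_jQ$, and relative error $\varepsilon_j/2$. Each inequality in (G1) then fails with probability at most $2Q^{-21}$.

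Now condition on tiers that satisfy (G1). Since $\varepsilon_j\le\varepsilon_{j-1}$, Lemma 7 applies to every choice in (G2). The load at a step is a sum of independent variables in $[0,L]$. With $\varepsilon=\varepsilon_{j-1}$ we have $(1+\varepsilon)(1+8\varepsilon)\le1+10\varepsilon$. So the load exceeds $C_j$ with probability at most $2\exp(-\varepsilon^2p_jM/(3L))\le2Q^{-21}$.

There are at most $(k+1)(7Q)^2D^2+k(7Q)^6H\le Q^{10}$ inequalities in all, by (4). A union bound proves the first claim.

Within a residue class modulo $6Q+1$ the $\xi_v$ are independent. Since $P\le Q$, the terms of that class are dominated by i.i.d. copies of $Q\cdot\mathrm{Bernoulli}(Q^{-10})-Q^{-2}$. Kingman's inequality bounds the expected supremum of their partial sums by $Q^{-6}$. Summing over the $6Q+1$ classes proves the second claim. ∎

Put $x_v=S_v/Q+\xi_v\le2$. Call $I_{j,b}$ *full* if it stops before $f_{j-1}(b)$. By (4), a full cohort is nonempty.

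**Lemma 9.** *For every realization of the marks:*

*(a) every full cohort $I$ has $x(I)\ge1$;*

*(b) every interval $I$ has $S^0(I)\le2p_0Q\,(x(I)+1)$;*

*(c) only bad prompts are drained.*

*Proof.* Note that an interval of work at most $2Q$ has fewer than $Q$ elements.

(a) Suppose $x(I)<1$. Then the first index of $I$ is good and $S(I)<Q$. Adding the next index gives an interval $I^+$ with $S(I^+)\le(1+\varepsilon_{j-1})Q$, by (4). Condition (G1) gives $S^{j-1}(I^+)\le p_{j-1}Q_j$, contradicting maximality.

(b) Partition $I$ from the left. At a bad index take a singleton. At a good index take the shortest block of work at least $Q$, or the remainder of $I$ if there is none. By (4) and (G1), each block has tier-$0$ work at most $2p_0Q$. Each block except possibly the last has $x\ge1$.

(c) Let a good tier-$j$ prompt $v$ be planned at a step of round $b$. It then lies in one of $I_{j,b-3},I_{j,b-2},I_{j,b-1}$.

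Any tier-$j$ cohort containing an index within $2Q$ of $v$ has work at most $3Q/2$. Otherwise we could grow a subinterval from that index until its work lay in $(3Q/2,2Q]$. It would lie in $N_v$, and by (G1) its tier-$(j-1)$ work would be at least $1.4\,p_{j-1}Q>p_{j-1}Q_j$, which is impossible.

Such a cohort has at most $Q/2$ elements. Moving outward from the cohort of $v$, we find that all of $I_{j,b-4},\ldots,I_{j,b}$ lie in $N_v$ and have work at most $2Q$. Rule (2) commutes with shifts by whole rounds, so (G2) applies. Hence tier $j$ is not drained in round $b$. ∎

### C.3 Progress of the Plan

Fix one plan, with first index $i_0$. If the system empties, continue the plan on paper with no further releases. Let $r_i$ be the release round of prompt $i$, and put
$$e_j(i)=\min\{b:f_j(b)\ge i\},\qquad\Phi(i)=\max_{i_0\le u\le i}\{r_u+x[u,i]\}.$$
For $u\le i$ we have
$$\Phi(u)+x(u,i]\le\Phi(i),\qquad\Phi(u)+x[u,i]\le\Phi(i)+2.\tag{5}$$

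**Lemma 10.** *Every prompt of the plan satisfies $e_k(i)\le\Phi(i)+\kappa$.*

*Proof.* We use strong induction on $i$, in three steps.

*Step 1: each $v\le i$ is eligible in every round $b\ge\Phi(v)$.* It is released by then, so the claim is clear if $S^0[i_0,v]\le W$. Otherwise let $v'$ be the largest index with $S^0[v',v]>W$. Lemma 9(b) gives $x(v',v]>\kappa$, and in particular $v'<v$. By induction and (5), $e_k(v')\le\Phi(v')+\kappa\le b$. Thus $f_k(b)\ge v'$ and $S^0(f_k(b),v]\le W$.

*Step 2: $e_0(v)\le\Phi(v)+5$ for each $v\le i$.* Call a step *covering* if its batch contains all eligible uncompleted tier-$0$ prompts up to $v$. Call a round *light* if it has at least $D$ covering steps. A light round completes all those prompts. Any other round performs at least $DB=2p_0Q$ work on tier-$0$ prompts up to $v$.

Let $b$ be the first light round with $b\ge\Phi(v)$. Step 1 gives $e_0(v)\le b+1$. Let $b_0\le b$ be minimal such that none of the rounds $b_0,\ldots,b-1$ is light. Then $b_0-1<\Phi(v)$, so the first index $u$ with $\Phi(u)>b_0-1$ satisfies $u\le v$.

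Any tier-$0$ prompt in $[i_0,u-1]$ was eligible in the light round $b_0-1$, and is complete after it. Hence $2p_0Q(b-b_0)\le S^0[u,v]$. By Lemma 9(b) and (5),
$$e_0(v)\le b_0+x[u,v]+2\le\Phi(u)+x[u,v]+3\le\Phi(v)+5.$$

*Step 3: $e_j(v)\le\Phi(v)+5+6j$ for each $v\le i$.* We induct on $j$. From round $e_{j-1}(v)$ on, tier-$j$ cohorts are full until one reaches $v$. So $v\in I_{j,b}$ for some $b$, and $e_j(v)=b+4$.

Let $b_0\le b$ be minimal such that $I_{j,b_0},\ldots,I_{j,b-1}$ are all full, and let $u$ be the first index of $I_{j,b_0}$. Either $b_0=0$ or the previous cohort is not full, so $b_0\le e_{j-1}(u)$. Lemma 9(a) gives $b-b_0\le x[u,v]$. Therefore
$$e_j(v)\le e_{j-1}(u)+x[u,v]+4\le\Phi(v)+5+6j.$$
Taking $j=k$ and $v=i$ completes the induction. ∎

In particular, while a prompt waits, only finitely many consecutive steps are skipped.

### C.4 From Rounds to Time

Put $y_v=S_v/Q+(\kappa+2)\xi_v$, and define $\Psi$ like $\Phi$ with $y$ in place of $x$. Lemma 10 gives $e_k(v)\le\Psi(v)+\kappa$ for all $v$, and $e_k(v)\le\Psi(v)-1$ for bad $v$.

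Fix $i$, and let $u$ attain the maximum in $\Psi(i)$. Then $\Psi(v)\le r_u$ for $i_0\le v<u$. The time interval $[a_u,\tau_i]$ is covered by the iterations of rounds $(r_u-1)_+,\ldots,e_k(i)-1$. There are at most $y[u,i]+\kappa+1$ such rounds. We bound what they spend on prompts outside $[u,i]$.

*Earlier prompts.* Bad prompts before $u$ are complete before round $r_u-1$, so by Lemma 9(c) no prompt before $u$ is drained in these rounds. All prompts before $u$ are complete before round $r_u+\kappa$. They thus receive work at most $(\kappa+1)HM_{\rm req}$.

*Later prompts.* Let $z$ be the first index with $S^0(i,z]>W$, or the last index of the input if there is none. In the rounds considered, $f_k(b)<i$. Once the tier-$0$ prompts up to $z$ are complete, no index beyond $z$ is therefore eligible in any later such round. It follows that $f_0(b)\le z$, and only tier $0$ serves prompts beyond $z$.

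A step that does so also serves every uncompleted tier-$0$ prompt up to $z$. These are complete after $D$ such steps, and at most $H$ more steps remain in that round. Prompts beyond $z$ thus receive work at most $2HM_{\rm req}$.

The total work in these rounds is consequently at most $S[u,z]+(\kappa+3)HM_{\rm req}$. Drains take at most $D\,\xi[u,z]$ iterations. Since $Q^{-2}\le S_v/(M(M+1))$, the total number of iterations is at most
$$\frac{S[u,i]}{M+1}+P\,\xi[u,z]+(\kappa+1)H\le\frac{S[u,z]}M+R_i^-+R_i^++(\kappa+1)H.$$
Multiply the work by $d_1$ and the iteration count by $d_0$. Using $a_u+S[u,i]/\mu_M\le F_i^M$, we get
$$\tau_i-F_i^M\le S(i,z]/\mu_M+d_0(R_i^-+R_i^+)+(\kappa+3)H\Delta.\tag{6}$$

For $v>i$, the event $\{z\ge v\}$ is independent of the tier of $v$. Hence
$$p_0\,\mathbb ES(i,z]=\mathbb ES^0(i,z]\le W+LD\le(2\kappa+7)p_0Q,$$
and in particular $z$ is almost surely finite. Also $Q/\mu_M\le2H\Delta$, because $M\le M_{\rm req}$. The right side of (6) is nonnegative, so Lemma 8 gives
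$$\mathbb E(\tau_i-F_i^M)_+\le(5\kappa+18)H\Delta\le150\,kD\Delta.\tag{7}$$

### C.5 Choice of Parameters

The condition $\varepsilon_0\le1/10$ says that $p_0\ge p_{\min}:=6400L\ln Q/M$. Since $\ln Q\le4\ln M$, the definitions give
$$M_{\rm req}=M+O\Big(p_0M\ln D+\sqrt{ML\ln M}\sum_{j=1}^k\frac{p_j}{\sqrt{p_{j-1}}}\Big).\tag{8}$$

Suppose first that $p_{\min}\le1/4$. Put $q_n=4^{-(3/2)^{n-1}}$, so that $\sum_{n\ge1}q_n\le1/2$. Let $k$ be the first $n\ge1$ with $q_n\le p_{\min}$. Then $k=O(\ln\ln(16M/L))$.

Set $p_0=p_{\min}$ and $p_{k-n}=q_n$ for $1\le n<k$. Let $p_k\ge1/4$ be the remaining mass. These probabilities are nondecreasing. Since $q_{n+1}=q_n^{3/2}$, the sum in (8) is at most $2+\sum_nq_n^{1/4}=O(1)$. Equations (7) and (8) give the first claim.

If $p_{\min}>1/4$, run the policy with the smallest integer $M'>M$ for which $p_{\min}\le1/4$. Then $M'=O(L\ln L)$ and its $p_{\min}$ exceeds $1/8$. So $k\le2$ and $M_{\rm req}=O(L\ln^2L)$. Since $F_i^{M'}\le F_i^M$, the first claim holds here too.

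Finally, let $M\ge KL\ln^2M$. Take $k=1$ and $p_0=(L/M)^{1/3}$, which lies in $[p_{\min},1/2]$. Equations (7) and (8) give the two-tier claim. ∎

## Appendix D. Proof of Corollary 5

Work in the unscaled system with horizon $T'=\zeta T$. Let $\rho=A/\mu_M$. By (1), $\rho<1$ and $w=LD/(\mu_M(1-\rho))$.

For fixed $t$, let $G(s)$ be the work arriving in $[t-s,t]$, divided by $\mu_M$. The fluid server's backlog at time $t$, in units of time, is $V(t)=\sup_{0\le s\le t}(G(s)-s)$. The jumps of $G/w$ are at most $1-\rho$, and $e^x-1\le x(1+x)$ on $[0,1]$. Since $\rho(2-\rho)\le1$, the process $\exp((G(s)-s)/w)$ is a supermartingale. The maximal inequality gives $\mathbb P(V(t)>x)\le e^{-x/w}$, so $\mathbb EV(t)\le w$.

We have $F_i^M-a_i=V(a_i-)+S_i/\mu_M$, and Poisson arrivals are independent of the past. The mean fluid latency is therefore at most $2w$. Applying Theorem 4 conditionally on the input proves the delay bounds.

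The throughput gap is $1/T'$ times the expected output length of all prompts that have arrived but are unfinished at $T'$. Let $n$ be the last arrival by $T'$. Each decode stage that these prompts have begun holds a resident token, so there are at most $M_{\rm req}$ such stages. Their other stages are executed by time $\tau_n$, at a rate of at most $M_{\rm req}/\Delta$. Their total output length is thus at most
$$M_{\rm req}\big(1+(\tau_n-T')_+/\Delta\big).$$
Finally, $(\tau_n-T')_+\le V(T')+(\tau_n-F_n^M)_+$, which has mean at most $w+\Gamma$. ∎
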